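# Hidden clocks in forecasting: a performance-regularity trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model trained on a horizon of $K$ steps must produce $K$ forecasts with one map. For a nonlinear system with noise, the optimal forecasts are conditional means, which are not the iterates of any map. How much accuracy must the model give up? We prove that the sacrifice can be made arbitrarily small, at all lead times at once, by a model that hides a clock in the fine digits of its predictions. We also determine the price. In dimension $d$, the best model with Lipschitz constant $\Lambda$ misses the optimal mean square error by order $\Lambda^{-\beta}$ at its worst lead time, where $\beta=2/3$ for $d=1$, $\beta=1$ for $d=2,3$, and $\beta=2(d-1)/(d+1)$ for $d\ge4$. For every $K\ge2$ the loss has no minimizer, and every nondegenerate analytic critical point is a saddle of infinite index. Models within $\epsilon$ of optimal tolerate output shifts of order at most $\epsilon^{1/2+1/d}$. All these exponents are sharp, and none of the results requires chaos.

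## 1 Introduction

Autoregressive (AR) models forecast by iterating a learned map. They are often trained on the error of several consecutive predictions, as in weather forecasting (Lam et al., 2023), and the number of predictions is the training horizon.

Vilimelis Aceituno et al. (2025) studied how this horizon shapes the loss landscape. They argue that minima found on long horizons also perform well on short ones, but are sharper and harder to reach. Their analysis concerns deterministic systems, and assumes minima at which the Jacobian of the model is close to that of the system. They suggest that the picture partly survives small noise.

Noise raises a question that is absent in the deterministic case. Without noise, the true dynamics are optimal at every lead time. With noise, applying the best one-step forecast twice does not give the best two-step forecast, so the terms of the loss ask different things of the same map. **Can one map be nearly optimal at every lead time, and how irregular must it be?**

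We answer this question for systems with additive Gaussian noise. Our contributions are:

- a proof that no nondegenerate analytic model is a local minimum of the multi-step loss;
- matching upper and lower bounds on the Lipschitz constant needed for prescribed short-term and long-term errors, uniformly in the horizon;
- a sharp bound on the flatness of the loss around any nearly optimal model.

Sections 2 and 3 give context and notation. Section 4 states the results with proof sketches, and Section 5 draws consequences for neural networks. Appendix A contains the complete proofs.

## 2 Related works

It is classical that conditional means of nonlinear time series cannot in general be obtained by iteration (Tong, 1990). For linear systems and linear predictors, Somalwar et al. (2026) compare one-step training, multi-step training and a separate predictor for each lead time. Brenowitz et al. (2024) observe that multi-step training reduces the spread of weather forecasts, and Brolly (2026) analyzes the underlying pull towards the climatological mean. Green et al. (2026) show that one-step optimality does not determine a rollout that leaves the support of the data. Our data have positive density everywhere, so any room used by the rollout costs one-step accuracy.

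The closest mathematical results that we know concern iterative roots. Humke and Laczkovich (1990) proved that maps of the form $f\circ f$ are $L^p$-dense among continuous self-maps of an interval. Bhat and Gopalakrishna (2023) extended this to cubes. These are qualitative statements about one iterate. We prescribe all the iterates, including $f$ itself, and find the optimal rate.

Several of our tools are borrowed. Chu et al. (2017) observed that networks trained through a composition can hide information in small features of an intermediate output. Pushing points onto the skeleton of a shifted grid goes back to Federer and Fleming (1960). The exponents $1/d$ and $1/(d-1)$ are familiar from approximation by finite sets (Graf and Luschgy, 2000) and by connected sets (Mosconi and Tilli, 2005). Oscillating perturbations are a standard test of minimality in the calculus of variations.

## 3 Background and Notation

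### 3.1 Noisy dynamical systems

We consider the system

$$x(m+1)=\phi(x(m))+\sigma\xi(m)$$

in $\mathbb R^d$, where $\sigma>0$ and the $\xi(m)$ are independent standard Gaussian vectors. The initial state has the stationary distribution $\mu$. The optimal forecast at lead time $k$ is

$$g_k(x)=\mathbb E[x(k)\mid x(0)=x].$$

Thus $g_1=\phi$. For $k\ge2$ we have $g_k=G_k\circ\phi$, where $G_k(y)=\mathbb E\,g_{k-1}(y+\sigma\xi)$.

### 3.2 Autoregressive models and their loss

A model is a Borel map $f:\mathbb R^d\to\mathbb R^d$, and its forecast at lead time $k$ is the iterate $f^k$. With unlimited data, the loss of Vilimelis Aceituno et al. becomes

$$\mathcal L(f,K)=\frac1K\sum_{k=1}^K\mathbb E\,|x(k)-f^k(x(0))|^2=\mathcal L^*(K)+\frac1K\sum_{k=1}^K\mathcal E_k(f).$$

Here $\mathcal L^*(K)$ is the loss of the forecasts $g_1,\dots,g_K$, and

$$\mathcal E_k(f)=\int|f^k-g_k|^2\,d\mu$$

is the **excess error** at lead time $k$.

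### 3.3 Theoretical assumptions and examples

We make two assumptions throughout.

- **(A1)** The map $\phi$ is $C^1$, with $|\phi|\le R$ and $\|D\phi\|\le L$.
- **(A2)** At some point $x_*$, the matrix $D\phi(x_*)$ is invertible and $g_2(x_*)\ne\phi(\phi(x_*))$.

Under (A1), assumption (A2) holds for **every** $\sigma>0$ whenever $\phi$ is real analytic and $\det D\phi\not\equiv0$ (Lemma A.1). Examples include all tanh networks whose Jacobian is invertible somewhere, down to the contraction $\phi(x)=\frac12\tanh x$.

Unless stated otherwise, $c$, $C$ and thresholds such as $\epsilon_0$ are positive constants depending only on $\phi$, $\sigma$ and $d$. They do not depend on $K$.

## 4 Temporal horizons and hidden clocks

### 4.1 Regular models are never minima

One might expect training to settle on a smooth compromise between the lead times. We first show that such a compromise is unstable.

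**Definition 4.1 (Regular model).** A model $f$ is *regular* if it is real analytic with bounded first and second derivatives, $\det Df\not\equiv0$, and no iterate $f^p$ with $p\ge1$ is the identity. It is *critical* if $\frac d{dt}\mathcal L(f+th,K)$ vanishes at $t=0$ for every $h\in C_c^\infty(\mathbb R^d,\mathbb R^d)$.

**Theorem 4.2 (Saddles of infinite index).** *Let $K\ge2$ and let $f$ be regular and critical. For every $n\ge1$ and $M>0$, there is an $n$-dimensional subspace of $C_c^\infty$ on which*

$$\frac{d^2}{dt^2}\Big|_{t=0}\mathcal L(f+th,K)\le-M\|h\|_\infty^2 .$$

*In particular, no regular model is a local minimum under smooth, compactly supported perturbations.*

*Proof sketch.* Add one ripple to the model near a starting point, and another near a later point of its rollout. With suitable phases, the first ripple moves the rollout to places where the second corrects the forecast. The gain is proportional to the frequency of the ripples, while the cost is bounded independently of it. See Appendix A.2. ∎

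### 4.2 The price of generalizing across temporal horizons

These ripples let the model pass information to its own later steps. To measure how much this can achieve, define for $K\in\{2,3,\dots,\infty\}$

$$\Lambda_K(\epsilon,\eta)=\inf\{\operatorname{Lip}(f):\ \mathcal E_1(f)\le\epsilon,\ \ \mathcal E_k(f)\le\eta\text{ for all integers }2\le k\le K\}.$$

**Theorem 4.3 (Performance-regularity trade-off).** *For $0<\epsilon\le\eta\le\epsilon_0$ and $2\le K\le\infty$,*

$$\Lambda_K(\epsilon,\eta)\ \asymp\ \operatorname{median}\Big\{\epsilon^{-\frac12-\frac1d},\ \ \eta^{-1},\ \ \epsilon^{-\frac12-\frac1{d-1}}\Big\}.$$

*Here $\asymp$ means that the ratio lies between $c$ and $C$, and the third entry is $+\infty$ when $d=1$.*

*Proof sketch.* The model rounds its first prediction to a grid of mesh $\delta\approx\sqrt\epsilon$. Observed states rarely lie very close to the grid, so the model can recognize its own output. At later steps it stores the lead time and the rounded first prediction in still finer digits.

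With slope $\Lambda$, the neighborhoods reserved for this purpose occupy a fraction $(\Lambda\delta)^{-d}$ of the space. Keeping this below $\epsilon$ gives the first entry. A continuous rounding misses the grid on a fraction $1/\Lambda$ of inputs, which gives the second. Reserving the edges of the grid as well makes the misses negligible, but occupies a fraction $(\Lambda\delta)^{-(d-1)}$. This gives the third.

For the lower bound, any accurate model must send many predictions into a small set where it differs from $\phi$. Either this set meets many spheres around a typical prediction, and is as costly as a network of edges, or it has gaps that the predictions must cross. A Poincaré inequality bounds the cost of crossing. See Appendices A.3 and A.4. ∎

Up to a constant factor, serving all lead times therefore costs no more than serving the first two. Taking $\eta=\epsilon$ gives the following rates.

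**Corollary 4.4 (Optimal rates and absence of a minimizer).** *Let*

$$\beta_1=\tfrac23,\qquad\beta_2=\beta_3=1,\qquad\beta_d=\frac{2(d-1)}{d+1}\quad(d\ge4).$$

*For $\Lambda\ge\Lambda_0$ and $2\le K\le\infty$,*

$$\inf_{\operatorname{Lip}(f)\le\Lambda}\ \sup_{k\le K}\ \mathcal E_k(f)\asymp\Lambda^{-\beta_d}.$$

*For finite $K\ge2$, the infimum of $\mathcal L(\cdot,K)$ equals $\mathcal L^*(K)$, and no model attains it.*

### 4.3 Sharpness of the loss near good models

We next perturb the output bias, replacing $f$ by $f+b$ with $b\in\mathbb R^d$. Most architectures have this parameter, and the bound in part (a) needs no regularity of $f$.

**Theorem 4.5 (Width of the low-loss region).** *There are $c_0,r_0,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) Every model with $\mathcal E_1(f)\le\epsilon$ satisfies, for $0<r\le r_0$,*

$$\operatorname{vol}\{b:\ |b|\le r,\ \mathcal E_2(f+b)\le c_0\}\le C\epsilon\,(r+\sqrt\epsilon)^d .$$

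*(b) Some continuous model satisfies $\mathcal E_k(f+b)\le\epsilon$ for all $k\ge1$ and all $|b|\le c\,\epsilon^{1/2+1/d}$.*

*Proof sketch.* A good second forecast requires the first to land in a set of volume $O(\epsilon)$, and few shifts can do so for many inputs. For (b), reserve a ball around each grid point. See Appendix A.5. ∎

**Remark 4.6.** Suppose $\mathcal L(f,K)-\mathcal L^*(K)\le\epsilon/K$. Taking $r$ to be a large multiple of $\epsilon^{1/2+1/d}$ in (a), most shifts with $|b|\le r$ raise the excess loss above $c_0/K$. If the loss is $C^2$ in $b$ and critical at $b=0$, Taylor's formula gives a Hessian eigenvalue of at least $c\,\epsilon^{-1-2/d}/K$ somewhere in this ball. For $K=1$ the same Hessian is $2I$. This sharpening occurs at horizon two, even for contracting dynamics, so it is distinct from growth driven by Lyapunov exponents.

### 4.4 Limitations and generalizations

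Our results concern the population loss. A fixed finite network can have minima, because it may be unable to express the perturbations in Theorem 4.2. We do not prove that gradient descent finds the models of Theorem 4.3, and we do not track how the constants depend on dimension.

Gaussian noise enters only through Lemma A.1. The lower bounds are local. They use only (A1), (A2) and a density bounded below near $x_*$ and $\phi(x_*)$. They therefore also apply to a partially observed process whose conditional means have these properties, with $\phi=g_1$.

## 5 Practical insights

### 5.1 Small noise does not remove the incentive

The quantity $\Delta=\sup|G_2-\phi|$ bounds the discrepancy between $g_2$ and $\phi^2$, so $\mathcal E_2(\phi)\le\Delta^2$. It vanishes as $\sigma\to0$, but the construction can be scaled down with it.

**Proposition 5.1.** *There is a constant $C$, depending only on $d$ and $L$, such that for every $\ell\ge1$ some model satisfies*

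$$\operatorname{Lip}(f)\le C\ell,\qquad\mathcal E_1(f)+\mathcal E_2(f)\le C\Delta^2\ell^{-\beta_d}.$$

The proof is in Appendix A.6. As long as $\mathcal E_2(\phi)$ stays comparable to $\Delta^2$, a Lipschitz constant independent of the noise level removes any fixed fraction, short of all, of the excess loss of $\phi$ at horizon two.

### 5.2 Consequences for neural networks

For finite $K$, Theorem 4.3 remains true when the infimum is restricted to ReLU networks. To see this, take the bounded model of Appendix A.3 for $(\epsilon/2,\eta/2)$. Interpolate it on a fine standard triangulation of a large cube, and precompose with the projection onto that cube. The Lipschitz constant grows by at most a factor depending on $d$. As the cube grows and the mesh shrinks, each $\mathcal E_k$ converges by dominated convergence. Finally, every continuous piecewise affine map with finitely many pieces is a ReLU network (Arora et al., 2018).

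Conversely, any sequence of networks approaching the optimal multi-step loss has unbounded Lipschitz constants, although $\|D\phi\|\le L$. A lower loss therefore need not indicate a more faithful Jacobian. Theorem 4.5 suggests a diagnostic: shift the predictions slightly before feeding them back, and check whether the benefit of multi-step training survives.

## 6 Conclusion and outlook

With noise, one autoregressive map can approach the optimal forecast at every lead time, but cannot reach it. We have determined the Lipschitz constant this requires and the sharpness of the loss that accompanies it. Both costs appear in full at horizon two. It remains open how much data and computation are needed to learn a hidden clock, and whether existing forecasting models contain one.

## A Proofs of the results

We write $B(y,r)$ for an open ball and fix a unit vector $\mathbf e$. A bounded Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to the whole space, with both bounds multiplied by at most $\sqrt d$. This follows by applying McShane's extension to each coordinate and truncating.

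### A.1 Properties of the system

**Lemma A.1.** *Assume only (A1).*

*(a) The stationary distribution $\mu$ exists and is unique. It has Gaussian tails and a bounded, continuous, positive density.*

*(b) There are $\bar x\in\mathbb R^d$ and $\rho\in(0,1)$ such that, for all $k\ge2$,*

$$|G_k|\le R,\qquad\operatorname{Lip}(G_k)\le R/\sigma,\qquad|G_k-\bar x|\le2R\rho^{k-2}.$$

*(c) If $\phi$ is real analytic and $\det D\phi\not\equiv0$, then (A2) holds.*

*Proof.* Let $\gamma_\sigma$ be the density of $\sigma\xi$. The transition density is at least $\inf_{|z|\le R}\gamma_\sigma(y-z)$, which has positive integral. Hence the transition operator $P$ contracts total variation distances by a factor $\rho<1$ (Doeblin's argument). This gives a unique stationary $\mu$, whose density $\int\gamma_\sigma(y-\phi(x))\,d\mu(x)$ has the properties in (a).

Since $g_k=P^{k-1}\phi$, we have $|g_k|\le R$ and $|g_k-\bar x|\le2R\rho^{k-1}$, with $\bar x=\int\phi\,d\mu$. Also $DG_k(y)v=\sigma^{-1}\mathbb E[g_{k-1}(y+\sigma\xi)\,(\xi\cdot v)]$. These facts give (b).

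If (A2) fails in (c), then $G_2=\phi$ on the nonempty open set $\phi(\{\det D\phi\ne0\})$. The map $G_2=\phi*\gamma_\sigma$ is analytic, so $\phi=\phi*\gamma_\sigma$ everywhere. Iterating gives $\phi=\phi*\gamma_{\sigma\sqrt n}$, hence $\operatorname{Lip}(\phi)\le R/(\sigma\sqrt n)$ for every $n$. Thus $\phi$ is constant, a contradiction. ∎

By (A2) and continuity, we can fix $a,\kappa,\varrho>0$, a closed cube $U$ centered at $x_*$, and a ball $V$ containing the $\varrho$-neighborhood of $\phi(U)$, such that

$$|\phi(x)-\phi(x')|\ge\kappa|x-x'|,\qquad|g_2(x)-\phi(y)|\ge3a\qquad(x,x'\in U,\ y\in V).\tag{1}$$

The density of $\mu$ is bounded below on $U\cup V$. For any model $f$, Markov's inequality therefore gives

$$\operatorname{vol}(A)\le C\,\mathcal E_1(f),\qquad\text{where }A=\{y\in V:|f(y)-\phi(y)|\ge a\}.\tag{2}$$

### A.2 Proof of Theorem 4.2

In this proof, constants may also depend on $f$, $K$ and $n$.

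**The second variation.** Write $x_j=f^j(x)$, $r_k=f^k-g_k$ and $J_i^j=Df^{j-i}(x_i)$, with $J_i^i=I$. The first two derivatives of $(f+th)^k(x)$ at $t=0$ are

$$u_k=\sum_{i<k}J_{i+1}^kh(x_i),\qquad v_k=\sum_{j<k}J_{j+1}^k\big(D^2f(x_j)[u_j,u_j]+2Dh(x_j)u_j\big).$$

For fixed $h$, the $t$-derivatives of these orders are bounded uniformly in $x$ and $|t|\le1$, and the iterates grow at most linearly. We may therefore differentiate $\Psi(t)=\sum_{k\le K}\mathcal E_k(f+th)$ under the integral:

$$\Psi'(0)=2\sum_k\int r_k\cdot u_k\,d\mu,\qquad\Psi''(0)=2\sum_k\int\big(|u_k|^2+r_k\cdot v_k\big)d\mu .$$

Separating the terms that contain $Dh$ gives

$$\Psi''(0)=4\sum_{0\le i<j<k\le K}\int r_k\cdot J_{j+1}^k\,Dh(x_j)\,J_{i+1}^j\,h(x_i)\,d\mu+O(\|h\|_\infty^2).\tag{3}$$

By (A2), $r_1$ and $r_2$ do not both vanish identically. Let $m\le K$ be the largest index with $r_m\not\equiv0$. If $m=1$, then $\Psi'(0)=2\int r_1\cdot h\,d\mu$ is nonzero for some $h$. Since $f$ is critical, $m\ge2$.

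**Isolating one term.** The set $\{\det Df\ne0\}$ is open and dense. By induction, every iterate of $f$ is a local diffeomorphism somewhere. If $f^i\equiv f^j$ with $i<j$, then $f^{j-i}$ would be the identity on an open set, hence everywhere, which is excluded.

Nonzero analytic functions have null zero sets. We can thus choose $a_1,\dots,a_n$ in the open set $\{r_m\ne0\}$ such that every $Df^{m-1}(a_q)$ is invertible and the points $f^j(a_q)$, for $0\le j\le2m-2$ and $1\le q\le n$, are all distinct.

By continuity, there are $2n$ disjoint balls $U_q\ni a_q$ and $V_q\ni f^{m-1}(a_q)$, with union $W$, such that:

- if $y\in W$ and $f^p(y)\in W$ with $1\le p\le m-1$, then $p=m-1$ and $y\in\bigcup_qU_q$;
- $f^{m-1}(U_q)$ has compact closure in $V_q$;
- on $U_q$, the matrix $J_1^{m-1}$ is invertible and $r_m(x)\cdot r_m(a_q)>0$.

For $h$ supported in $W$, a nonzero term of the sum in (3) needs $k\le m$ and $j-i=m-1$. Only $(i,j,k)=(0,m-1,m)$ remains, integrated over $\bigcup_qU_q$.

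**The perturbations.** Take a nonzero $\chi_q\ge0$ in $C_c^\infty(U_q)$. Take $\psi_q\in C_c^\infty(V_q)$ equal to $1$ near $f^{m-1}(U_q)$. Define $h_q$ to vanish outside $U_q\cup V_q$, and set

$$h_q(x)=-\chi_q(x)\cos(N\mathbf e\cdot x_{m-1}+\alpha_q)\,(J_1^{m-1})^{-1}\mathbf e\quad\text{on }U_q,$$

$$h_q(y)=\psi_q(y)\sin(N\mathbf e\cdot y+\alpha_q)\,r_m(a_q)\quad\text{on }V_q.$$

For $h=\sum_qt_qh_q$, the remaining term of (3) equals

$$-4N\sum_qt_q^2\int\chi_q(x)\cos^2(N\mathbf e\cdot x_{m-1}+\alpha_q)\;r_m(x)\cdot r_m(a_q)\,d\mu(x).$$

Since $\cos^2+\sin^2=1$, for each $N$ we can choose $\alpha_q\in\{0,\pi/2\}$ so that every integral is at least a constant $c>0$ independent of $N$. Also $\|h\|_\infty^2\le C\sum t_q^2$, uniformly in $N$. Hence $\Psi''(0)\le(C-cN)\sum t_q^2$, and taking $N$ large proves the inequality.

A regular model that is not critical has a first-order descent direction, so the last assertion follows too. ∎

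### A.3 The upper bound in Theorem 4.3

Fix $\delta>0$, $\ell\ge1$ and $j\in\{0,1\}$ with $j<d$. For a shift $\zeta\in[0,\delta)^d$, let $Z=\zeta+\delta\mathbb Z^d$. Let $S=Z$ if $j=0$, and let $S$ be the union of the closed edges of this grid if $j=1$.

Define a staircase function on each interval $[i,i+1]$, $i\in\mathbb Z$, by

$$s_0(t)=i+\tfrac12+\max\Big\{-\tfrac12,\ \min\big\{\tfrac12,\ \ell(t-i-\tfrac12)\big\}\Big\}.$$

Put $s(y)=\zeta+\delta s_0((y-\zeta)/\delta)$, with $s_0$ applied to each coordinate. Call $y$ *good* if $s(y)\in S$ and $s(s(y))\in Z$, and *bad* otherwise.

**Lemma A.2 (Continuous rounding).** *The map $s$ is $\ell$-Lipschitz and moves points by at most $\sqrt d\,\delta/2$. For uniformly random $\zeta$, each fixed $y$ is bad with probability at most $d^2\ell^{-j-1}$.*

*Proof.* The first two claims follow from the formula for $s_0$. The coordinates of $s(y)$ miss the grid independently, each with probability $1/\ell$. Each coordinate of $s(s(y))$ misses it with probability $\ell^{-2}$. For $j=0$, since $s$ fixes $Z$, the probability of being bad is at most $d/\ell$. For $j=1$, leaving $S$ requires two misses, so the probability is at most $\big(\binom d2+d\big)\ell^{-2}$. ∎

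**Proposition A.3 (A model with a clock).** *If $\delta$ is small enough and $\ell\ge\delta^{-1-2/(d-j)}$, there is a model with*

$$|f|\le C,\quad\operatorname{Lip}(f)\le C\ell,\quad\mathcal E_1(f)\le C\delta^2,\quad\sup_k\mathcal E_k(f)\le C(\delta^2+\ell^{-j-1}).$$

*Proof.* By Lemma A.2 and Fubini's theorem, fix $\zeta$ such that $\mu\{x:\phi(x)\text{ is bad}\}\le C\ell^{-j-1}$. Let $Z'$ and $S'$ be the parts of $Z$ and $S$ in $\overline B(0,R+1)$, and assume $\sqrt d\,\delta\le1$. Let $n\ge2$ be the least integer with $\rho^{n-2}\le\delta$, so that $n\le C\log(1/\delta)$.

**Code points.** Let $\operatorname{ctr}(y)$ be the center of a grid cell containing $y$. For $z\in Z'$ and $2\le k\le n$, define

$$p_k(z)=\operatorname{ctr}(G_k(z))+\ell^{-1}\big(z+(2R+3)k\,\mathbf e\big).$$

The first term is the forecast, and the offset records $z$ and $k$. Since $\ell\delta\ge\delta^{-2/d}$, for small $\delta$ both $1/\ell$ and the norms of all offsets are at most $\delta/8$. We claim that

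$$\operatorname{dist}(p_k(z),S)\ge3\delta/8,\qquad|p_k(z)-p_{k'}(z')|\ge1/\ell\quad(k\ne k'),\tag{4}$$

$$|z-z'|/\ell\le|p_k(z)-p_k(z')|\le C|z-z'|.\tag{5}$$

Cell centers are at distance at least $\delta/2$ from $S$, which gives the first bound. Two code points are at least as far apart as their offsets. Indeed, equality holds if their centers agree, and otherwise the points are at least $3\delta/4$ apart. Since $|z-z'|\le2R+2$, this gives the other two lower bounds. The upper bound follows from $\operatorname{Lip}(G_k)\le R/\sigma$ and the fact that distinct grid points are at least $\delta$ apart.

**The model.** Using (5), extend $p_2$ to a bounded $C$-Lipschitz map on $\mathbb R^d$. Let $\Gamma$ be the union of $S'$ and all code points. Define $F$ on $\Gamma$ by

$$F=p_2\circ s\ \text{ on }S',\qquad F(p_k(z))=p_{\min(k+1,n)}(z).$$

By (4) and (5), $F$ is well defined, and it is bounded by $C$. It is $C\ell$-Lipschitz on $S'$ and, by (5), on each set $p_k(Z')$. These sets are mutually $1/\ell$-separated, so $F$ is $C\ell$-Lipschitz on $\Gamma$. Extend it to $\mathbb R^d$ and put

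$$\chi=\max\{0,\,1-\ell\operatorname{dist}(\cdot,\Gamma)\},\qquad f=\chi F+(1-\chi)\,s\circ\phi .$$

Then $|f|\le C$ and $\operatorname{Lip}(f)\le C\ell$.

**The reserved set.** Let $O=\{\chi>0\}$. The set $S'$ is covered by $C\delta^{-d}$ grid faces of dimension $j$. Its $1/\ell$-neighborhood therefore has volume at most $C(\ell\delta)^{-(d-j)}\le C\delta^2$.

Code points with the same $k$ and the same center lie in a ball of radius $(R+1)/\ell$. By Lemma A.1(b), the number of such balls is at most

$$C\sum_{k=2}^n(1+\rho^k/\delta)^d\le C(n+\delta^{-d})\le C\delta^{-d}.$$

Their $1/\ell$-neighborhoods have total volume at most $C(\ell\delta)^{-d}\le C\delta^2$. Since $\mu$ has bounded density, $\mu(O)\le C\delta^2$.

**The errors.** Outside $O$ we have $|f-\phi|\le C\delta$, so $\mathcal E_1(f)\le C\delta^2$.

Suppose that $x\notin O$ and $\phi(x)$ is good. Then $f(x)=s(\phi(x))\in S'$. The point $z=s(s(\phi(x)))$ lies in $Z'$, within $\sqrt d\,\delta$ of $\phi(x)$. Thus, for every $k\ge2$,

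$$f^k(x)=p_{\min(k,n)}(z).$$

By Lemma A.1(b) and the choice of $n$, this is within $C\delta$ of $G_k(\phi(x))=g_k(x)$. The remaining inputs have measure at most $C(\delta^2+\ell^{-j-1})$, and their errors are bounded by $C$ at every lead time. ∎

Now take $\delta=c\sqrt\epsilon$ with $c$ small. The choice $j=0$ and $\ell=\max\{\delta^{-1-2/d},C/\eta\}$ gives

$$\Lambda_\infty(\epsilon,\eta)\le C\max\{\epsilon^{-1/2-1/d},\eta^{-1}\}.$$

For $d\ge2$ we may also choose $j=1$ and $\ell=\delta^{-1-2/(d-1)}$. Then $\ell^{-2}\le\delta^2$, so $\Lambda_\infty(\epsilon,\eta)\le C\epsilon^{-1/2-1/(d-1)}$. The smaller of these two bounds is $C$ times the median, and $\Lambda_K\le\Lambda_\infty$. ∎

### A.4 The lower bound in Theorem 4.3

Let $\operatorname{Lip}(f)=\Lambda$, $\mathcal E_1(f)\le\epsilon$ and $\mathcal E_2(f)\le\eta$. The set

$$H=\{x\in U:|f^2(x)-g_2(x)|\ge a\}$$

has volume at most $C\eta$. By (1),

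$$x\in U\setminus H,\quad y=f(x)\in V\quad\Longrightarrow\quad|f(y)-\phi(y)|\ge2a.\tag{6}$$

**A typical cube.** Divide $U$ into equal cubes $Q$ of side $\delta\in[M\sqrt\epsilon,2M\sqrt\epsilon]$. The constant $M$ is fixed below, and $\epsilon_0$ is chosen after $M$. Let $x_Q$ be the center of $Q$ and put $y_Q=\phi(x_Q)$. The balls $B(y_Q,\kappa\delta/2)$ are disjoint by (1), and they lie in $V$.

By (2) and Markov's inequality over the cubes, some $Q$ satisfies all three bounds

$$\int_Q|f-\phi|^2dx\le C_1\epsilon\delta^d,\quad\operatorname{vol}(H\cap Q)\le C_1\eta\delta^d,\quad\operatorname{vol}\big(A\cap B(y_Q,\tfrac{\kappa\delta}2)\big)\le C_1\epsilon\delta^d,\tag{7}$$

with $C_1$ independent of $M$. On this cube define $u(x)=|f(x)-y_Q|$ and

$$Q_-=\{u\le\kappa\delta/8\},\qquad Q_+=\{u\ge\kappa\delta/4\}.$$

By (7), $|f-\phi|\le\kappa\delta/16$ on $Q$ outside a set of volume at most $256C_1\delta^d/(\kappa M)^2$. Apart from that set, points with $|x-x_Q|\le\kappa\delta/(16L)$ belong to $Q_-$, and points with $|x-x_Q|\ge\delta/3$ belong to $Q_+$. Fixing $M$ large gives

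$$\operatorname{vol}(Q_\pm)\ge c\,\delta^d.\tag{8}$$

**Covering the reserved set.** Put

$$A'=\{y\in\overline B(y_Q,\kappa\delta/4):|f(y)-\phi(y)|\ge2a\},\qquad w=\min\Big\{\frac a{\Lambda+L},\frac{\kappa\delta}4\Big\}.$$

Let $y_1,\dots,y_N$ be a maximal $2w$-separated subset of $A'$. The balls $B(y_i,2w)$ cover $A'$. The balls $B(y_i,w)$ are disjoint and lie in $A\cap B(y_Q,\kappa\delta/2)$. Hence (7) gives

$$N\le C\epsilon\,(\delta/w)^d.\tag{9}$$

For small $\eta$, (7) and (8) show that $Q_-\setminus H$ is nonempty. By (6), $N\ge1$, so $w\le C\epsilon^{1/d}\delta$. For small $\epsilon$ this forces $w=a/(\Lambda+L)$, and therefore

$$\Lambda+L\ge c\,\epsilon^{-1/2-1/d}.\tag{10}$$

**Case 1: $4wN\ge\kappa\delta/16$.** Then (9) gives $\epsilon(\delta/w)^{d-1}\ge c$. This is impossible for $d=1$ and small $\epsilon$. For $d\ge2$ it gives

$$\Lambda+L\ge c\,\epsilon^{-1/2-1/(d-1)}.$$

**Case 2: $4wN<\kappa\delta/16$.** Remove from $(\kappa\delta/8,\kappa\delta/4)$ the $N$ closed intervals of radius $2w$ centered at the numbers $|y_i-y_Q|$. What remains is a finite union $I$ of open intervals, of total length $|I|\ge\kappa\delta/16$. If $u(x)\in I$, then $f(x)$ lies in $\overline B(y_Q,\kappa\delta/4)\setminus A'$, so $x\in H$ by (6).

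Define $v(x)=|I\cap[0,u(x)]|$. This function is $\Lambda$-Lipschitz, vanishes on $Q_-$, and equals $|I|$ on $Q_+$. Outside $\{u\in I\}$ it takes finitely many values, so its gradient vanishes almost everywhere there. Let $\bar v$ be its mean on $Q$. By (8), the $L^1$ Poincaré inequality on a cube, and (7),

$$c\,\delta^{d+1}\le\int_Q|v-\bar v|\le C\delta\int_Q|\nabla v|\le C\delta\Lambda\operatorname{vol}(H\cap Q)\le C\Lambda\eta\,\delta^{d+1}.$$

Thus $\Lambda\ge c/\eta$.

Combining the two cases with (10),

$$\Lambda+L\ge c\max\Big\{\epsilon^{-1/2-1/d},\ \min\{\eta^{-1},\epsilon^{-1/2-1/(d-1)}\}\Big\}.$$

This maximum is the median in the theorem. It is at least $\epsilon^{-1/2}$, so decreasing $\epsilon_0$ absorbs $L$. Since $\Lambda_K\ge\Lambda_2$, Theorem 4.3 follows. ∎

*Proof of Corollary 4.4.* For $\eta=\epsilon$, the median equals $\epsilon^{-1/\beta_d}$. Inverting this relation gives the rate, and letting $\Lambda\to\infty$ gives the infimum.

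A model attaining the infimum would equal $\phi$ almost everywhere. By (1), preimages of null sets under $\phi|_U$ are null, so $f^2=\phi^2$ almost everywhere on $U$. But $|\phi^2-g_2|\ge3a$ there, so $\mathcal E_2(f)>0$, a contradiction. ∎

### A.5 Proof of Theorem 4.5

**(a)** Let $\mathcal B$ be the set of shifts in the statement. For a large constant $M$, the set

$$U'=\{x\in U:|f(x)-\phi(x)|\le M\sqrt\epsilon\}$$

has at least half the volume of $U$. Choose $c_0$ small. By Markov's inequality, for each $b\in\mathcal B$ we have

$$|f(f(x)+b)+b-g_2(x)|<a$$

on a subset of $U'$ of volume at least $\operatorname{vol}(U)/4$.

Choose $r_0\le a$ and $\epsilon_0$ such that $r_0+M\sqrt{\epsilon_0}<\varrho$. For $x$ in this subset, the point $y=f(x)+b$ lies in $V$, and (1) gives $|f(y)-\phi(y)|\ge2a-|b|\ge a$. Thus $y\in A$. By Fubini's theorem, (1) and (2),

$$\begin{aligned}\tfrac14\operatorname{vol}(U)\operatorname{vol}(\mathcal B)&\le\int_{U'}\int_{|b|\le r}\mathbf 1_A(f(x)+b)\,db\,dx\\&\le\int_A\operatorname{vol}\{x\in U:|\phi(x)-y|\le r+M\sqrt\epsilon\}\,dy\\&\le C\epsilon(r+\sqrt\epsilon)^d.\end{aligned}$$

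**(b)** Use the grid and code points of Proposition A.3 with $j=0$ and $\ell=\delta^{-3}$. Put $r=\delta^{1+2/d}$, $p_1(z)=z$, $\tau_1=1$, and $\tau_k=\tau$ for $k\ge2$. For small $\delta$ we have $r<\delta/4$. By (4) and (5), we can choose $\tau\in(0,1)$ so that the balls

$$\overline B(p_k(z),\tau_kr),\qquad z\in Z',\ 1\le k\le n,$$

are disjoint and have total volume at most $C\delta^{-d}r^d=C\delta^2$. Enclose them in an open set $O$ with $\mu(O)\le C\delta^2$.

Set $f=s\circ\phi$ outside $O$. On the balls, set

$$f(p_k(z)+\tau_kb)=p_{\min(k+1,n)}(z)+\tau b-b\qquad(|b|\le r).$$

Tietze's theorem extends $f$ to a continuous map with $|f|\le C$.

Outside a set of measure $C\delta^2$, we have $x\notin O$ and $z=s(\phi(x))\in Z'$. For these inputs and $|b|\le r$, induction gives

$$(f+b)^k(x)=p_{\min(k,n)}(z)+\tau_kb\qquad(k\ge1).$$

This is within $C\delta$ of $g_k(x)$. Hence $\mathcal E_k(f+b)\le C\delta^2$ for all $k$, and taking $\delta=c\sqrt\epsilon$ finishes the proof. ∎

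### A.6 Proof of Proposition 5.1

Here constants depend only on $d$ and $L$. Write $\beta=\beta_d$. Take $j=0$ for $d\le3$ and $j=1$ for $d\ge4$. In each case,

$$j+1\ge\beta,\qquad(1-\beta/2)(d-j)\ge\beta.$$

Note that $\Delta>0$ by (A2). Use the rounding of Lemma A.2 with $\delta=\Delta\ell^{-\beta/2}$, put $w=\Delta/\ell$, and define

$$\chi=\max\{0,\,1-\operatorname{dist}(\cdot,S)/w\},\qquad f=s\circ\phi+\chi\,(G_2-s\circ\phi).$$

We have $\operatorname{Lip}(G_2)\le L$ and $|G_2-s\circ\phi|\le C\Delta$. Consequently $\operatorname{Lip}(f)\le C\ell$ and $|f-\phi|\le C\Delta$. It follows that, everywhere,

$$|f^2-g_2|\le|f\circ f-\phi\circ f|+L|f-\phi|+\Delta\le C\Delta.$$

For uniformly random $\zeta$, a fixed $x$ has $\chi(x)>0$ with probability at most $C(w/\delta)^{d-j}\le C\ell^{-\beta}$. Together with Lemma A.2, this gives a shift for which $\chi(x)=0$ and $\phi(x)$ is good outside a set of $\mu$-measure $C\ell^{-\beta}$.

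For these inputs, $f(x)=s(\phi(x))$ and $f^2(x)=G_2(s(\phi(x)))$, so both forecast errors are at most $C\delta$. Therefore

$$\mathcal E_1(f)+\mathcal E_2(f)\le C\delta^2+C\Delta^2\ell^{-\beta}\le C\Delta^2\ell^{-\beta}.\qquad∎$$
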